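# Universal Policies for the Local Satisfaction of Steady-State Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

A steady-state specification fixes how often a set of states is visited in the limit, but not how long one must watch before that frequency appears. In this paper, we measure the latter by the average relative shortfall of visits over time windows of a given length. For every Markov Decision Process (MDP) with $n$ state-action pairs, every recurrent steady state $x$ and every fixed $\delta>0$, we construct in polynomial time one finite-memory policy that realizes $x$ exactly and is near-optimal for all states and all window lengths at once. If any history-dependent policy realizing $x$ misses a state in at most a fraction $\beta$ of its windows of length $H$, then ours has shortfall at most $\beta+\delta$ at that state on windows of length $\alpha H$ or more, where $\alpha=O(\log^{3/2}n)$. The same policy can compete on $k$ given labels if $O(\sqrt{k\log n})$ is added to $\alpha$. This yields a synthesis algorithm that meets steady-state specifications exactly, loses arbitrarily little reward, and meets window requirements up to the factor $\alpha$ and the error $\delta$. We also prove that $\alpha$ cannot be made constant.

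## 1 Introduction

Steady-State Policy Synthesis (SSPS) [Velasquez, 2019] asks for a policy of maximum average reward whose visitation frequencies lie in prescribed intervals. The induced Markov chain must be recurrent, so that these frequencies describe what the agent really does. Recurrence, however, is a qualitative property. A robot that spends one percent of its time charging may charge every hundred steps, or in rare bursts separated by millions of steps.

Klaška *et al.* [2024] call this the problem of *local satisfaction*. They prove that optimizing it exactly is **NP-hard** and propose a gradient method without an approximation guarantee. The difficulty is that specifications compete. Hurrying back to one state draws the agent away from another, and the time scales of different states can differ exponentially.

We show that this competition almost disappears once the steady state is fixed. There are three contributions.

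1. **Universality.** Every recurrent steady state is realized by a single policy that performs, at each state and each time scale, almost as well as a policy with the same steady state designed for that state and scale alone. For a fixed additive error in the average shortfall, windows grow by a factor $O(\log^{3/2}n)$. The factor is independent of the transition probabilities and of the number of time scales. Including $k$ arbitrary labels adds $O(\sqrt{k\log n})$.
2. **Synthesis.** A linear program of polynomial size selects the steady state. It gives a polynomial-time approximation algorithm, with the same factor and error, for SSPS with window requirements written in binary. We know of no earlier guarantee of this kind for general MDPs.
3. **A lower bound.** No constant factor suffices for universality, even when only single states are considered.

Section 2 fixes notation and Section 3 reviews related work. Section 4 defines the problem and states the main theorems. Section 5 proves a routing theorem, Section 6 turns flows into policies, and Section 7 combines the two. The lower bound is in Section 8. Sections 9 and 10 discuss limitations and conclude.

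## 2 Preliminaries

**Definition 1 (MDP).** *An MDP $\mathcal M=(S,A,T,R)$ has finite state and action sets, rational transition probabilities $T(s'|s,a)$ and rational rewards $R(s,a)$. We write $E$ for the set of available pairs $e=(s,a)$, put $n=|E|$, and assume $|S|\ge2$.*

Policies may be randomized and history-dependent, and may start in any state. A finite-memory policy draws its action and its next memory value from a distribution determined by the current state and memory value.

For a *flow* $y\in\mathbb R^E$, which may have negative entries, and a scalar or vector function $f$ on $S$, define

$$(\partial y)(s)=\sum_a y_{sa}-\sum_{e}y_eT(s|e),\qquad (Df)_{sa}=f(s)-\sum_{s'}T(s'|s,a)f(s').$$

For scalar $f$ we have $\langle\partial y,f\rangle=\langle y,Df\rangle$. We write $|\cdot|$ for the Euclidean norm, $t^+=\max(t,0)$, and $\mathbf 1_L$ and $\mathbf 1_v$ for indicator vectors. The *mass* of a nonnegative vector is the sum of its entries.

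**Definition 2 (Steady State).** *A steady state is a probability vector $x\in\mathbb R^E$ with $\partial x=0$. Put $x(s)=\sum_ax_{sa}$ and $x(L)=\sum_{s\in L}x(s)$. We call $x$ recurrent if the transitions of the pairs in its support make $S$ strongly connected. A policy realizes $x$ if its expected state-action frequencies over the first $t$ steps converge to $x$. Its reward is then $\sum_ex_eR(e)$, and it satisfies the specification $(L,[l,u])$ if $l\le x(L)\le u$.*

**Definition 3 (Congestion).** *Let $x$ be recurrent and let $b\in\mathbb R^S$ sum to zero. The congestion $\|b\|$ is the least $H$ such that $\partial y=b$ for some $y$ with $-Hx\le y\le Hx$.*

This is a finite norm, since by the maximum principle only constant functions have $Df=0$ on the support of $x$. Put $[f]=\sum_ex_e|(Df)_e|$. Linear programming duality gives

$$\|b\|=\max\{\langle b,f\rangle: f\in\mathbb R^S,\ [f]\le1\}.\tag{1}$$

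Because $\partial x=0$, every scalar $f$ satisfies

$$\sum_ex_e(Df)_e=0,\qquad [f]=2\sum_ex_e(Df)_e^+.\tag{2}$$

For scalar or vector $f$, the triangle inequality gives

$$(D|f|)_e\le|(Df)_e|.\tag{3}$$

## 3 Related Work

Steady-state control was studied for ergodic MDPs in [Akshay *et al.*, 2013]. Velasquez [2019] added rewards and interval specifications, and enforced recurrence through auxiliary flows whose capacities are given by the steady state. Our program (4) uses such capacities quantitatively. Multichain MDPs are treated in [Brázdil *et al.*, 2014] and [Atia *et al.*, 2021], and temporal logic constraints in [Křetínský, 2021]. These works constrain frequencies only in the limit.

The closest work is [Klaška *et al.*, 2024]. We follow it in evaluating a window that starts at a random position of the run. Expected window mean-payoff is solved for a single payoff function in [Bordais *et al.*, 2019]. Visiting many targets in an MDP is studied heuristically in [Nawaz and Ornik, 2022], and finite-horizon submodular objectives are approximated in [Rohwedder and Zenklusen, 2026]. Neither of the last two prescribes a steady state.

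More is known for deterministic motion. If every state can follow every other, all frequencies can be tracked with bounded error [Tijdeman, 1980]. Weighted revisit times in symmetric metrics have a logarithmic approximation [Alamdari *et al.*, 2014], and asymmetric tours have a constant one [Svensson *et al.*, 2020]. These methods fix a walk in advance, which an agent in an MDP cannot do.

Our proof borrows two ideas. The passage from determinants to a factorization norm comes from discrepancy theory [Matoušek, 2013; Matoušek *et al.*, 2020]. The use of auxiliary variables that preserve a stationary distribution comes from lifted Markov chains [Diaconis *et al.*, 2000] and from walks repelled by their own occupation times [Horváth *et al.*, 2012].

## 4 Local Steady-State Policy Synthesis

Consider a robot that moves left or right along a corridor of $N$ cells, and let $x$ be uniform on the $2(N-1)$ available moves. The only stationary policy realizing $x$ is the simple random walk. It sees the left end in a fraction $O(\sqrt H/N)$ of its windows of length $H$, so it needs $H=\Omega(N^2)$ to see it in half of them. Sweeping back and forth also realizes $x$, and has exactly the right frequencies in every window of length $2(N-1)$. The usual stationary policy can therefore lose a factor $\Omega(n)$.

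**Definition 4 (Local Violation).** *A target is a pair $(L,l)$ with $L\subseteq S$ and rational $l>0$. For a run $s_0,s_1,\dots$, let $N_L(i,H)$ count the times $j\in[i,i+H)$ with $s_j\in L$. The violation of the target by a policy $\pi$ at window length $H$ is*

$$\operatorname{viol}^\pi_{L,l}(H)=\liminf_{t\to\infty}\frac1t\sum_{i<t}\mathbb E^\pi\Big(1-\frac{N_L(i,H)}{lH}\Big)^+.$$

For $L=\{v\}$ and $l\le1/H$, this is the fraction of windows that miss $v$. We denote that fraction by $\operatorname{miss}^\pi_v(H)$. It is at most $\operatorname{viol}^\pi_{v,l}(H)$ for every $l$.

At the other extreme, if $\pi$ realizes $x$, then $\operatorname{viol}^\pi_{v,x(v)}(H)$ is half the mean absolute relative error of the frequency of $v$ in a window. It thus controls excess as well as shortfall. For a general label, an upper bound can be expressed as a target for the complement.

**Theorem 1 (Universal Policy).** *Let $x$ be a rational recurrent steady state, let $(L_1,l_1),\dots,(L_k,l_k)$ be targets, where $k\ge0$, and let $0<\delta<1$. There is a factor*

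$$\alpha=O\big(\delta^{-6}(\log^{3/2}n+\sqrt{k\log n})\big)$$

*and a finite-memory policy $\pi^*$ realizing $x$ such that, for every policy $\pi$ realizing $x$ and all integers $H\ge1$ and $W\ge\alpha H$,*

$$\operatorname{viol}^{\pi^*}_{v,x(v)}(W)\le\operatorname{miss}^\pi_v(H)+\delta\qquad\text{for all }v\in S,$$

$$\operatorname{viol}^{\pi^*}_{L_i,l_i}(W)\le\operatorname{viol}^\pi_{L_i,l_i}(H)+\delta\qquad\text{for all }i\le k.$$

*The chain that $\pi^*$ induces on state-memory pairs is irreducible. The policy is constructed in time polynomial in the input size and $1/\delta$. It stores polynomially many bits, and each decision uses an expected polynomial number of arithmetic operations and random draws.*

The competitor $\pi$ may be chosen separately for each state, target and window length. The policy $\pi^*$ is never told $H$.

**Definition 5 (Local SSPS).** *An instance consists of an MDP and rational specifications $(L_i,[l_i,u_i])$. Some specifications with $l_i>0$ also carry a window length $H_i$, written in binary, and a rational tolerance $\beta_i$. A policy is feasible if it realizes a recurrent steady state, satisfies all specifications, and has $\operatorname{viol}_{L_i,l_i}(H_i)\le\beta_i$ for those with windows. The goal is to maximize reward.*

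**Theorem 2 (Synthesis).** *Let $k$ be the number of specifications with windows whose labels are not single states, let $0<\delta,\gamma<1$, and let $\alpha$ be as in Theorem 1. In time polynomial in the input size, $1/\delta$ and $\log(1/\gamma)$, one can either establish that no feasible policy exists or construct a finite-memory policy that*

- *realizes a recurrent steady state satisfying every specification exactly;*
- *has reward at least that of any feasible policy minus $\gamma$;*
- *has $\operatorname{viol}_{L_i,l_i}(W)\le\beta_i+\delta$ for every specification with a window and every $W\ge\alpha H_i$.*

Both theorems rest on a linear relaxation of good local behavior.

**Definition 6 (Certificate).** *A certificate of mass $m$ for $(L,l)$ is a pair of nonnegative vectors $\lambda,\mu\in\mathbb R^S$, each of mass $m$, with $l\lambda(s)\le x(s)\mathbf 1_L(s)$ and $\mu(s)\le x(s)$ for all $s$. Its cost is $\|\lambda-\mu\|$.*

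For $L=\{v\}$ we necessarily have $\lambda=m\mathbf 1_v$ with $m\le1$. Hence all thresholds $l\le x(v)$ have the same certificates, which we call certificates for $v$.

**Lemma 1.** *If $\pi$ realizes a recurrent $x$ and $\operatorname{viol}^\pi_{L,l}(H)=1-m$, then $(L,l)$ has a certificate of mass $m$ and cost at most $H$.*

*Proof.* Give each window $[i,i+H)$ an account. Every visit to $L$ in the window deposits $1/(lH)$, with the balance capped at $1$. The final balance is one minus the shortfall of the window. It is withdrawn in $H$ equal parts at the times in $[i+H,i+2H)$.

Let $\mathrm{in}_j$ and $\mathrm{out}_j$ be the total deposit and withdrawal at time $j$, and let $K_j$ be the total balance afterwards. These are determined by $s_0,\dots,s_j$, and

$$\mathrm{in}_j\le\mathbf 1_L(s_j)/l,\qquad \mathrm{out}_j\le1,\qquad 0\le K_j\le2H,\qquad K_j-K_{j-1}=\mathrm{in}_j-\mathrm{out}_j.$$

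Let $e_j$ be the pair used at time $j$. Average the quantities

$$\mathbb E[K_j;\,e_j=e],\qquad\mathbb E[\mathrm{in}_j;\,s_j=s],\qquad\mathbb E[\mathrm{out}_j;\,s_j=s]$$

over $j<t$. Take limits $y_e$, $\lambda(s)$ and $\mu(s)$ along a subsequence that attains the limit inferior in Definition 4. Then $(\lambda,\mu)$ is a certificate of mass $m$, and $0\le y\le2Hx$.

We have $\sum_e\mathbb E[K_j;\,e_j=e]\,T(s|e)=\mathbb E[K_j;\,s_{j+1}=s]$. Shifting the index by one therefore gives $\partial y=\lambda-\mu$. The flow $y-Hx$ shows that the cost is at most $H$. □

Every feasible policy thus gives a solution of the following linear program with the same reward. Constraints (iii)–(v) range over the specifications with windows.

$$\begin{aligned}
&\max\ \textstyle\sum_ex_eR(e)\ \text{ subject to}\\
&(i)\quad x\ge0,\quad\partial x=0,\quad\textstyle\sum_ex_e=1\\
&(ii)\quad l_i\le x(L_i)\le u_i\\
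&(iii)\quad\partial y^i=\lambda^i-\mu^i,\quad-H_ix\le y^i\le H_ix\\
&(iv)\quad0\le l_i\lambda^i(s)\le x(s)\mathbf 1_{L_i}(s),\quad0\le\mu^i(s)\le x(s)\qquad\forall s\in S\\
&(v)\quad\textstyle\sum_s\mu^i(s)\ge1-\beta_i
\end{aligned}\tag{4}$$

Each specification may use the whole capacity of $x$, as though the others did not exist. We must show that one policy can nevertheless serve them all.

## 5 Simultaneous Routing

Fix a recurrent $x$ and delete the pairs with $x_e=0$. Call a family of flows $y_1,\dots,y_J$ *admissible* if

$$\sum_jy_j(e)^2\le x_e^2\qquad\text{for all }e\in E.$$

Fix $r\in S$. For $v\ne r$, put $\kappa_v=\|\mathbf 1_v-\mathbf 1_r\|$ and $a_v=(\mathbf 1_v-\mathbf 1_r)/\kappa_v$. The next lemma is the central estimate. Its proof separates the states by cones, which makes the sizes of the $\kappa_v$ irrelevant.

**Lemma 2.** *Let $U\subseteq S\setminus\{r\}$ and $f=(f_u)_{u\in U}:S\to\mathbb R^U$. Suppose that $f(r)=0$ and that, for each $u\in U$, the vector $f(u)$ is $\kappa_u$ times the $u$-th unit vector. Then $[f]\ge|U|/8$.*

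*Proof.* Let $F_u=(f_u-\frac34|f|)^+$. Then $F_u(u)=\kappa_u/4$ and $F_u(r)=0$. Since $\|a_u\|=1$, equations (1) and (2) give

$$\tfrac14=\langle a_u,F_u\rangle\le2\sum_ex_e(DF_u)^+_e.\tag{5}$$

Put $d_e=|(Df)_e|-\frac34(D|f|)_e$. By (3) we have $d_e\ge0$, and by (2) we have $\sum_ex_ed_e=[f]$.

Let $e=(s,a)$. If $F_u(s)=0$, then $(DF_u)_e\le0$. If $F_u(s)>0$, then $F_u$ equals $f_u-\frac34|f|$ at $s$ and dominates it everywhere, so

$$(DF_u)_e\le(Df_u)_e-\tfrac34(D|f|)_e\le d_e.$$

Because $2(3/4)^2>1$, at most one $u$ has $F_u(s)>0$. Hence $\sum_u(DF_u)_e^+\le d_e$. Summing (5) over $U$ proves the lemma. □

**Theorem 3.** *There is $\Gamma=O(\log|S|)$ such that, for every $r$, one can compute in polynomial time a rational admissible family with the following property. For every $v$,*

$$\mathbf 1_v-\mathbf 1_r=\sum_jc_j\,\partial y_j\quad\text{with}\quad|c|\le\Gamma\,\|\mathbf 1_v-\mathbf 1_r\|.$$

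*The coefficients $c$ are rational and are computed as well.*

*Proof.* For a matrix $Z$, let $\gamma_2(Z)$ be the minimum, over factorizations $Z=CB$, of the largest row norm of $C$ times the largest column norm of $B$. We use the dual formula [Lee *et al.*, 2008]

$$\gamma_2(Z)=\max_{\omega,w}\Phi(Z;\omega,w),\qquad\Phi(Z;\omega,w)=\big\|\operatorname{diag}(\omega)^{1/2}Z\operatorname{diag}(w)^{1/2}\big\|_{\rm tr}.$$

Here $\omega$ and $w$ are probability vectors, and the trace norm is the sum of the singular values.

Let $\mathcal Z$ be the affine space of matrices with rows $Z_v\in\mathbb R^E$, for $v\ne r$, such that $\partial(xZ_v)=a_v$. Products and quotients of vectors are taken entrywise. If $Z=CB\in\mathcal Z$ and the columns of $B$ have norm at most $1$, then the flows $y_j=xB_j$ are admissible and $a_v=\sum_jC_{vj}\partial y_j$. So it suffices to bound $\inf_{\mathcal Z}\gamma_2$.

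The function $\Phi$ is continuous, and it is convex in $Z$. It is concave in $(\omega,w)$, because for positive weights it equals

$$\inf_{Z=CB}\ \tfrac12\Big(\sum_{v,j}\omega_vC_{vj}^2+\sum_{j,e}w_eB_{je}^2\Big).$$

The weights range over a compact convex set, so the minimax theorem [Sion, 1958] allows us to choose $Z$ after $\omega$ and $w$. We may assume $w>0$, since mixing $w$ with a fraction $t$ of the uniform vector multiplies $\Phi$ by at least $\sqrt{1-t}$.

Use the inner product $\langle z,z'\rangle_w=\sum_ew_ez_ez'_e$, and let $Z_v$ be the shortest solution of $\partial(xZ_v)=a_v$. By Lagrange multipliers, each $Z_v$ has the form $xD\phi/w$ for some function $\phi$. For every $\phi$,

$$\langle Z_v,\,xD\phi/w\rangle_w=\langle a_v,\phi\rangle.$$

The $a_v$ are linearly independent, so the Gram matrix $G$ of the $Z_v$ is positive definite.

Take $U\subseteq S\setminus\{r\}$ of size $j$. The basis dual to $(Z_u)_{u\in U}$ within their span has the form $(xDf_u/w)_{u\in U}$, and we may normalize $f_u(r)=0$. Duality says that $f=(f_u)$ satisfies the hypothesis of Lemma 2. The dual basis has Gram matrix $(G_U)^{-1}$, where $G_U$ is the principal submatrix on $U$. By Cauchy–Schwarz,

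$$\operatorname{tr}(G_U)^{-1}=\sum_e\frac{x_e^2|(Df)_e|^2}{w_e}\ge[f]^2\ge\frac{j^2}{64}.$$

Some diagonal entry $\det G_{U\setminus\{u\}}/\det G_U$ of $(G_U)^{-1}$ is therefore at least $j/64$. By induction,

$$\det G_U\le64^j/j!.$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values summed in $\Phi$. The $j$-th elementary symmetric function of their squares is a sum of principal minors, so

$$\sigma_j^{2j}\le\sum_{|U|=j}\det G_U\prod_{u\in U}\omega_u\le\frac{64^j}{(j!)^2}.$$

Thus $\sigma_j\le8/(j!)^{1/j}\le22/j$, and $\Phi\le22(1+\ln|S|)$.

It remains to compute the family. The norm $\gamma_2$ is given by a semidefinite program and lies between the largest absolute entry and the Frobenius norm. The space $\mathcal Z$ is rational and contains a matrix with entries in $[-1,1]$. The ellipsoid method [Grötschel *et al.*, 1988] therefore finds in polynomial time a rational $Z\in\mathcal Z$ within $1$ of the optimum, together with rational near-optimal factors whose residual $Z-CB$ has Frobenius norm at most $1$. Append an identity block to $C$ and the residual to $B$, and rescale. The factorization is now exact, at the loss of a constant factor. □

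## 6 From Flows to Policies

Let $y_1,\dots,y_J$ be admissible and put $b_j=\partial y_j$. Discard flows with $b_j=0$, and assume $J\ge1$. The policy keeps one register $\eta_j$ per flow. The register accumulates the imbalance measured by $b_j$, and its sign determines the direction in which $y_j$ is applied.

For $\eta\in\mathbb R^J$, define

$$p(\eta)=2^{-J}e^{-\sum_j|\eta_j|},\qquad y(\eta)=\sum_j\operatorname{sgn}(\eta_j)y_j,\qquad M(\eta)=\max_e\frac{|y(\eta)_e|}{x_e}.$$

We always have $M\le\sqrt J$. Under the density $p$, each $y(\eta)_e/x_e$ is a sum of independent signs whose coefficient vector has norm at most $1$. The subgaussian maximal inequality gives $\mathbb EM\le\sqrt{2\ln2n}$. Fix $0<\varepsilon\le1/10$ and set

$$\Lambda=\big\lceil\varepsilon^{-2}\min\{\sqrt J,\sqrt{2\ln2n}\}\big\rceil,\qquad\nu=(1+2J)\Lambda,\qquad z(\eta)=(\Lambda+M(\eta))x+y(\eta).$$

Then $\Lambda x\le z(\eta)\le\nu x$ and $\mathbb EM\le\varepsilon^2\Lambda$.

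Let $1/h$ be a positive integer. Partition $\mathbb R$ into intervals of length $h$ covering $[-1/h,1/h)$ and two tails. A *cell* is a product of $J$ such sets. In state $s$, the policy repeats the following *round* until it plays an action.

1. Draw an exponential variable $\tau$ of mean $1/\nu$, and add $\tau b_j(s)/x(s)$ to each $\eta_j$.
2. Redraw $\eta$ from $p$ conditioned on its current cell.
3. Play each action $a$ with probability $z(\eta)_{sa}/(\nu x(s))$. With the remaining probability, play nothing.

Rounds without an action are internal computation and take no time in the MDP. A decision needs at most $1+2J$ rounds in expectation. Since $z$ is almost everywhere constant on each cell, the redraw can be postponed to the start of the next round. Only the cell need be stored, so the policy has a finite memory of $O(J\log(2/h))$ bits.

**Lemma 3.** *The law $x(s)p(\eta)$ is invariant for the process observed just before step 3. The policy realizes $x$ and induces an irreducible chain on state-cell pairs.*

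*Proof.* Put $v_s=(b_j(s)/x(s))_j$. Starting from $x(s)p(\eta)$, step 3 produces the density

$$q(s,\eta)=p(\eta)\Big(x(s)-\frac{(\partial y(\eta))(s)}\nu\Big)=x(s)\Big(p+\frac{v_s\cdot\nabla p}\nu\Big)(\eta).\tag{6}$$

The next step 1 turns this, for almost every $\eta$, into

$$\int_0^\infty\nu e^{-\nu\tau}q(s,\eta-\tau v_s)\,d\tau=-x(s)\int_0^\infty\frac d{d\tau}\Big(e^{-\nu\tau}p(\eta-\tau v_s)\Big)d\tau=x(s)p(\eta).$$

Step 2 preserves this law.

Every action can be played without changing the cell, so the agent can reach any state while keeping its cell. Each $b_j$ is nonzero and sums to zero, so it takes both signs. At a state of the appropriate sign, a small $\tau$ can move $\eta_j$ into an adjacent interval while every other register stays in its own. The chain is therefore irreducible.

In equilibrium, a round uses $e$ with probability $\mathbb Ez_e/\nu=(\Lambda+\mathbb EM)x_e/\nu$. This is proportional to $x_e$, so the ergodic theorem shows that the policy realizes $x$. □

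**Lemma 4.** *Let $(\lambda,\mu)$ be a certificate of mass $m$ for $(L,l)$. Suppose that $\lambda-\mu=\sum_jc_jb_j$, that $\rho\ge\max\{1,|c|\}$, and that $2h\nu\sum_j|c_j|\le\varepsilon$. Then the policy satisfies*

$$\operatorname{viol}_{L,l}(W)\le1-m+10\varepsilon\qquad\text{for all }W\ge16\rho\Lambda/\varepsilon.$$

*Proof.* **The initial law.** By the ergodic theorem, the violation is the expected shortfall over the next $W$ actions, starting from the equilibrium law just after an action. That law has density

$$\frac{p(\eta)\sum_ez(\eta)_eT(s|e)}{\Lambda+\mathbb EM}\ge(1-\varepsilon^2)\,x(s)p(\eta).$$

It is thus within total variation $\varepsilon^2$ of $x(s)p(\eta)$. So is the law $q$ in (6), because $|(\partial y(\eta))(s)|\le2M(\eta)x(s)$. At an error of $2\varepsilon^2\le\varepsilon$, we may start from $q$. The sequence of rounds is then stationary.

**Counting actions.** Split $z$ into $\Lambda x$ and $z-\Lambda x$, and call the corresponding actions *basic* and *extra*. Whatever happened earlier, a round plays a basic action with probability $\Lambda/\nu$. Note that $W\ge16\rho\varepsilon^{-3}$. Put

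$$W_0=\lfloor(1-2\varepsilon)W\rfloor\ge(1-3\varepsilon)W\ge W/2,\qquad N=W_0\nu/\Lambda.$$

In $N$ rounds, the number of basic actions is binomial with mean $W_0$. The expected number of extra actions is $N\,\mathbb EM/\nu\le\varepsilon^2W_0$. By Chebyshev's and Markov's inequalities, these rounds contain more than $W$ actions with probability at most $1/(\varepsilon^2W)+\varepsilon\le2\varepsilon$.

**Four averages.** For round $i$, let $s_i$ be the state, $\tau_i$ the exponential variable, and $I_i$ the indicator of a basic action. Put $g(s)=\lambda(s)/x(s)$ and $g'(s)=\mu(s)/x(s)$. With sums over $1\le i\le N$, let

$$X=\frac1{W_0}\sum I_ig(s_i),\qquad Y=\frac\nu N\sum\tau_ig(s_i),$$

$$X'=\frac1N\sum g'(s_i),\qquad Y'=\frac\nu N\sum\tau_ig'(s_i).$$

Since $g'\le1$, we have $X'\le1$. Also $\mathbb EX'=m$. If the $N$ rounds contain at most $W$ actions, then $g\le\mathbf 1_L/l$ shows that the window has at least $lW_0X$ visits to $L$. Its shortfall is then at most $3\varepsilon+(1-X)^+$. Collecting the errors,

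$$\operatorname{viol}_{L,l}(W)\le1-m+6\varepsilon+\mathbb E|X-X'|.\tag{7}$$

Admissibility gives $|\sum_jc_jy_j(e)|\le\rho x_e$, hence $|\lambda(s)-\mu(s)|\le2\rho x(s)$. It follows that $g\le3\rho$ and $\mathbb Eg(s_i)^2\le3\rho$. Both $X-Y$ and $X'-Y'$ are sums of martingale differences, with variances at most $3\rho/W_0$ and $1/N$ respectively. Each therefore has expected absolute value at most $\varepsilon$.

Finally, $(N/\nu)(Y-Y')$ is exactly the total change that step 1 makes to $\langle c,\eta\rangle$. This equals the final value of $\langle c,\eta\rangle$, minus its initial value, minus the changes made by step 2. At both ends $\eta$ has law $p$, under which $\langle c,\eta\rangle$ has mean zero and variance at most $2\rho^2$. A redraw changes a register by at most $h+e^{-1/h}\le2h$ in expectation. Hence

$$\mathbb E|Y-Y'|\le\frac{2\sqrt2\,\rho\Lambda}{W_0}+2h\nu\sum_j|c_j|\le2\varepsilon.$$

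Thus $\mathbb E|X-X'|\le4\varepsilon$, and (7) completes the proof. □

## 7 The Universal Policy

Giving every certificate its own register would cost a polynomial factor. We instead attach the states to a few roots by Theorem 3, and keep state certificates only for the roots.

Set $\varepsilon=1/\lceil11/\delta\rceil$. For $v\in S$ and $1\le i\le1/\varepsilon$, let $(i\varepsilon\mathbf 1_v,\mu_{v,i})$ be a cheapest certificate of mass $i\varepsilon$ for $v$, and let $H_{v,i}$ be its cost. These are found by linear programming.

**Lemma 5.** *One can compute a set of fewer than $2/\varepsilon$ roots, and a root $r(v)$ for each state $v$, such that $\|\mathbf 1_v-\mathbf 1_{r(v)}\|\le8H_{v,1}/\varepsilon^2$.*

*Proof.* Process the states in nondecreasing order of $H_{v,1}$. If some existing root $r$ is such that $\min(\mu_{v,1},\mu_{r,1})$ has mass at least $\varepsilon^2/2$, put $r(v)=r$. Otherwise make $v$ a root, with $r(v)=v$.

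Suppose there were $2/\varepsilon$ roots. The pointwise maximum of their vectors is at least the sum of the vectors minus the sum of their pairwise minima. Its mass would exceed $2-(2/\varepsilon^2)(\varepsilon^2/2)=1$. This is impossible, since it is at most $x(s)$ at each $s$.

Now let $0\le\mu'\le\mu_{v,1}$ have mass $m'$. For every $f$ with $f(v)=0$, relations (1)–(3) give

$$|\langle\mu',f\rangle|\le\langle\mu_{v,1},|f|\rangle\le H_{v,1}\,[\,|f|\,]\le2H_{v,1}[f].$$

Hence $\|m'\mathbf 1_v-\mu'\|\le2H_{v,1}$. For a non-root $v$, apply this at both $v$ and $r=r(v)$ with $\mu'=\min(\mu_{v,1},\mu_{r,1})$. Since $H_{r,1}\le H_{v,1}$, we get $m'\|\mathbf 1_v-\mathbf 1_r\|\le4H_{v,1}$, where $m'\ge\varepsilon^2/2$. □

*Proof of Theorem 1.* Collect the following flows:

- for each root, the family of Theorem 3, multiplied by $\Gamma$;
- for each root $r$ and each $i$, one flow for the certificate $(i\varepsilon\mathbf 1_r,\mu_{r,i})$;
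- for each of the $k$ targets and each $i$, one flow for a cheapest certificate of mass $i\varepsilon$, if there is one.

The flow for a certificate with difference $b=\lambda-\mu\ne0$ is any $y$ with $-x\le y\le x$ and $\partial y=b/\|b\|$. No flow is needed if $b=0$. Take $\Gamma$ to be an integer, and divide all flows by

$$\Delta=\Big\lceil\sqrt{2\Gamma^2/\varepsilon+2/\varepsilon^2+k/\varepsilon}\,\Big\rceil=O\big(\varepsilon^{-1}(\log n+\sqrt k)\big).$$

The resulting family is admissible. If $b$ is some $\mathbf 1_v-\mathbf 1_{r(v)}$ or the difference of a listed certificate, then $b=\sum_jc_j\partial y_j$ with $|c|\le\Delta\|b\|$.

Let $\pi^*$ be the policy of Section 6 for this family. The argument below uses one coefficient vector for each state or target and each $i$. These vectors have polynomial bit length, so some $h$ of polynomial bit length satisfies the hypothesis of Lemma 4 for all of them. We prove the following claim.

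> **Claim.** If $(\{v\},x(v))$ or one of the $k$ targets has a certificate of mass $m$ and cost at most $H$, where $H\ge1$, then its violation under $\pi^*$ is at most $1-m+\delta$ at every window length $W\ge\alpha H$.

Let $i=\lfloor m/\varepsilon\rfloor$. If $i=0$, the claim is trivial. Otherwise, scale the certificate down to mass $i\varepsilon$, which does not increase its cost. For one of the $k$ targets, the listed certificate of that mass then has a representation with $|c|\le\Delta H$.

For a state $v$ with root $r$, scaling shows that $H_{v,1}\le H$ and $H_{v,i}\le H$. By Lemma 5, $\|\mathbf 1_v-\mathbf 1_r\|\le8H/\varepsilon^2$. Since $(i\varepsilon\mathbf 1_r,\mu_{v,i})$ is a certificate for $r$, we get $H_{r,i}\le9H/\varepsilon^2$. Now $(i\varepsilon\mathbf 1_v,\mu_{r,i})$ is a certificate for $v$, and its difference

$$i\varepsilon(\mathbf 1_v-\mathbf 1_r)+(i\varepsilon\mathbf 1_r-\mu_{r,i})$$

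has a representation with $|c|\le17\Delta H/\varepsilon^2$.

In both cases Lemma 4 applies with $\rho=17\Delta H/\varepsilon^2$. The violation is at most $1-i\varepsilon+10\varepsilon\le1-m+\delta$ whenever $W\ge\alpha H$, where

$$\alpha=272\,\Delta\Lambda/\varepsilon^3=O\big(\delta^{-6}(\log n+\sqrt k)\sqrt{\log n}\big).$$

This proves the claim.

Lemma 1 extracts a certificate from any competitor $\pi$, which gives the two inequalities of the theorem. For a state $v$, we apply it with $l=\min\{x(v),1/H\}$. The remaining assertions follow from Lemma 3 and the construction. □

*Proof of Theorem 2.* By Lemma 1, every feasible policy gives a solution of (4) with recurrent $x$. If (4) is infeasible, report infeasibility. Otherwise, maximize each $x_e$ over (4) and average these solutions. The resulting $x^\circ$ has the largest possible support. If it is not recurrent, then no solution is, and we again report infeasibility.

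In the remaining case, mix an optimal solution with this average, giving the latter weight $\gamma/(1+2\max_e|R(e)|)$. The mixture solves (4), is recurrent, and loses at most $\gamma$ in reward. Build $\pi^*$ for its steady state and the $k$ targets that are not single states.

Constraints (iii)–(v) provide certificates of mass at least $1-\beta_i$ and cost at most $H_i$, so the claim applies. For $L_i=\{v\}$ we also use that $l_i\le x(v)$ by (ii), and that violation is nondecreasing in the threshold. □

The factor $\alpha$ does not depend on $\gamma$. The very small frequencies introduced to secure recurrence therefore do not weaken the window guarantees.

## 8 Lower Bound

The corridor shows that memory is needed. We now show that memory cannot remove the competition between states entirely. We use a theorem of Conze [1999] and Schmidt [1998]: a walk on $\mathbb Z^2$ with stationary ergodic increments that satisfies the central limit theorem, with the usual $\sqrt t$ scaling, returns to its starting point almost surely.

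**Theorem 4.** *Theorem 1 is false if $\alpha$ is replaced by a constant, even for $k=0$ and $\delta=1/4$, and with no bound on running time or on the size of the finite memory.*

*Proof.* Take the torus $S=(\mathbb Z/N\mathbb Z)^2$ with two actions. The first takes a uniform step from $\{(1,0),(0,1),(-1,0),(0,-1)\}$. The second takes a uniform step from $\{(0,0),(1,1),(-1,0),(0,-1)\}$. Both have mean zero. Let $x$ be uniform on the $2N^2$ pairs.

**Each state alone can be served quickly.** Given $f$, let $\Sigma=\sum_e|(Df)_e|=2N^2[f]$. The two values of $Df$ at $s$ differ by

$$\tfrac14\big(f(s)+f(s+(1,1))-f(s+(1,0))-f(s+(0,1))\big).$$

Summing over a rectangle gives

$$|f(i,j)-f(i,j')-f(i',j)+f(i',j')|\le4\Sigma.$$

Averaging the first action along rows shows that the absolute second differences of the row means sum to at most $4\Sigma/N$. The first differences sum to zero, so each is at most $4\Sigma/N$ in absolute value. Every row mean is thus within $4\Sigma$ of the global mean $\bar f$. The same holds for columns.

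Averaging the rectangle inequality over $i'$ and $j'$ now gives $|f(v)-\bar f|\le12\Sigma$ for every $v$. By (1), the certificate of mass $1$ for $v$ costs at most $24N^2$. Apply Lemma 4 with a single flow and $\varepsilon=1/40$, so that $\Lambda$ is a constant. For each $v$ this gives a policy realizing $x$ with $\operatorname{miss}_v(H)\le1/4$, where $H=O(N^2)$.

**No policy serves them all quickly.** If $\alpha$ were constant, one finite-memory policy would have $\operatorname{miss}_v(W)\le1/2$ for all $v$, with $W=O(N^2)$. Its long-run averages exist, and its windows of length $W$ contain at least $N^2/2$ distinct states on average.

Lift its run to $\mathbb Z^2$, and cover a window by $\lceil W/t\rceil$ windows of length $t$. This shows that, for every $t\le W$, windows of length $t$ contain at least $\theta t$ distinct points on average. The constant $\theta>0$ is independent of $N$ and $t$.

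Average the law of the increments over time, and take a weak subsequential limit as $N\to\infty$. The result is a stationary sequence of bounded martingale differences, which we extend to all integer times. Its walk visits at least $\theta t$ points in expectation among the first $t$ positions, for every $t$.

Counting last visits, this expectation equals $\sum_{i<t}\Pr(\text{no return within }i\text{ steps})$. So the walk never returns with probability at least $\theta$.

On the other hand, invariant events are measurable with respect to the past, up to null sets. Almost every ergodic component is therefore again a martingale difference sequence, and satisfies the central limit theorem [Billingsley, 1961]. By the Conze–Schmidt theorem, the walk returns almost surely. This is a contradiction. □

## 9 Discussion

Our guarantees concern the long-run average over windows, separately for each specification. They do not assert that every window is good, and they do not bound the initial transient of the policy. We have not optimized the constants or the dependence on $\delta$, and we have not evaluated the policy experimentally.

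Two quantitative questions remain. For single states, the best factor is unbounded and is $O(\log^{3/2}n)$, but its exact growth is not determined here. For general labels, our factor grows with $\sqrt k$, because Lemma 2 uses the fact that a function takes one value at a single state. It would be useful to identify families of labels that admit a similar estimate.

## 10 Conclusion

We have shown that a recurrent steady state determines, up to a polylogarithmic factor in time and a fixed additive error, how soon the frequency of each state can become visible. One efficiently computable policy attains all of these time scales together. Window requirements can consequently be added to steady-state synthesis as linear constraints and met approximately, while the steady-state specifications remain exact.
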